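# A Square-Root Law for Timeliness and Privacy in Updating Systems with Worst-Case Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server forwards status updates to a monitor while an eavesdropper records the transmission times. We study the Age of Information (AoI) that can be guaranteed at a maximal leakage (MaxL) rate of $\Lambda$ nats per slot, when all that is known about the source is a bound $a$ on the average time since its last update. We allow every causal server that stores one update and sends no dummy packets, and every source, including sources that react to past deliveries. The minimax AoI is $\kappa\sqrt{a/\Lambda}+O(1+a)$, where $\kappa\approx0.786$ solves an explicit equation. It is attained by a self-tuning policy with a Rayleigh-type dump timer that does not know $a$. By comparison, the best decoupled dumping policy has age of order $1/\Lambda$. Among sources that do not react, two-state Markov chains already force the square-root order. On every renewal source with finite age, a policy of the same family is optimal up to absolute constant factors in age and leakage. With a buffer of $B$ updates and dummy packets at rate $\delta$, and for $a\ge1$, the minimax AoI in the high-privacy regime has order $\sqrt{a/(\delta+B\Lambda)}$.

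**Index Terms:** Age of information, maximal leakage, timing channels, minimax policies, renewal sources, dummy traffic.

## I. Introduction

Encryption hides what a sensor reports, but not when it reports. A server between the sensor and its monitor can disguise the timing by holding and discarding updates, at the price of a staler monitor. Sathyavageeswaran, Sarwate, Mandayam and Yates [1] measure these two effects by maximal leakage (MaxL) [3] and Age of Information (AoI) [4]. For Bernoulli arrivals they optimize two classes of servers, each storing a single update. Their best policy, Dithering Deterministic Accumulate-and-Dump (D-DAD), has age inversely proportional to the leakage rate. In the high-privacy limit, each extra slot of age adds two slots to the time needed to leak one bit. They ask whether this *server efficiency* of 2 can be exceeded, and what happens with sources that have memory or with a budget of dummy updates.

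D-DAD has the virtue that it needs no model of the source. This matters because the source statistics describe the very behavior that is being hidden, and a server tuned to the wrong model may stall. We therefore look for the best guarantee that any causal server can give without such a model.

We describe a source by one number, its *source age* $a$, which is the average number of slots since its last update. Let $\kappa\approx0.7859$ be the unique positive solution of

$$\int_1^\infty (v-1)\,e^{-\kappa^2v^2/2}\,dv=\frac12 .\tag{1}$$

Our contributions are the following.

- **A square-root law with a sharp constant** (Theorem 3). Consider all causal servers that store one update, send no dummies and leak at most $\Lambda$ nats per slot. The smallest AoI that can be guaranteed for all sources of age at most $a$, including sources that react to past deliveries, satisfies
$$1+\kappa\sqrt{a/\Lambda}\;\le\;\Delta^*(a,\Lambda)\;\le\;\kappa\sqrt{a/\Lambda}+15(1+a).\tag{2}$$
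- **One policy for all sources** (Theorems 1 and 2). The upper bound is attained by a policy that is given only $\Lambda$. On every non-reacting source of finite age, its efficiency tends to infinity as $\Lambda\to0$.
- **The trade-off for each renewal source** (Theorem 4). For the same servers and any renewal source of finite age, an explicit tail functional of the inter-arrival time determines the optimal trade-off, up to absolute constant factors in age and leakage. It follows that the order in (2) is already forced by two-state Markov sources.
- **Buffers and dummies** (Theorem 5). With a buffer of $B$ updates, dummy rate $\delta$ and $a\ge1$, the minimax age has order $\sqrt{a/(\delta+B\Lambda)}$, up to an additive $O(Ba)$.

The reason for (2) is simple. A server with one buffer position cannot transmit repeatedly while its source is silent. Let $D$ be the time between its transmissions. A silence of $g$ slots that begins at a transmission forces the event $D>g$, and so reveals about $-\ln P(D>g)$ nats. The same silence adds about $g^2/2$ to the accumulated age of the source. If $D$ has a Gaussian tail, these two quantities are proportional, so the source age limits the leakage. Our converse shows that no causal server can improve on the resulting constant.

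Section II sets up the model. Section III constructs and analyzes the policy, and Section IV proves that it is minimax optimal. Section V treats renewal and Markovian sources, and Section VI treats larger buffers and dummy updates. Section VII lists what remains open.

### A. Related Work

The closest work is [1] and its conference version [2], from which we take the model. They optimize within parametric classes of queueing and dumping servers. MaxL and the accumulate-and-dump scheme were analyzed by Issa, Wagner and Kamath [3]. They also show that, for a known memoryless source, block mechanisms can lower MaxL to the rate-distortion function. Wu, Wagner and Suh [5] show that mixtures of two deterministic schemes are optimal for a class of one-shot problems with a known prior. Ozel, Yener and Ulukus [6] study age together with the mutual information leaked about i.i.d. energy arrivals.

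Timing channels have also been studied without an age metric. Giles and Hajek [7] formulate a game between a sender and a delay-constrained jammer. Askarov, Zhang and Myers [8] enforce a leakage bound for all inputs by slowing a deterministic schedule after mispredictions.

Our policy borrows three ideas. Slowing down as the budget is spent comes from [8], and running accounts of privacy loss appear in [9]. The account is controlled by the virtual-queue drift method [10]. A threshold on the waiting time is familiar from age-optimal sampling [11]. What we add is the pricing of leakage in units of source age, the timer that this leads to, and the matching converses.

## II. System Model

**Notation.** Logarithms are natural unless marked otherwise, so leakage is in nats. We write $x^+=\max(x,0)$ and $\ln^+x=(\ln x)^+$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

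### A. Server Policies and Sources

Let $X_t=1$ if an update reaches the server in slot $t$, and let $Y_t=1$ if the server transmits in slot $t$. An update may leave in the slot in which it arrives. We set $X_0=Y_0=1$ and start with an empty buffer. The buffer holds at most $B$ updates, counting a new arrival. Updates may be discarded, and each is transmitted at most once. **Until Section VI, $B=1$ and there are no dummy packets.** Both Last-Come-First-Served classes of [1] are of this kind.

A *policy* is any causal, possibly randomized, rule that obeys these constraints. It induces kernels $\pi_t(y_t\mid x^t,y^{t-1})$, and we write $P(y^n\mid x^n)=\prod_{t\le n}\pi_t(y_t\mid x^t,y^{t-1})$.

A *source* is any rule that generates $X_t$ from $(X^{t-1},Y^{t-1})$ and its own randomness, which is independent of the server's. It is *open-loop* if it ignores $Y^{t-1}$. Sources that are not open-loop include sensors that respond to acknowledgments, and sensors whose link is jammed by the eavesdropper.

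### B. Information Leakage

**Definition 1** ([3]). The MaxL of a policy over $n$ slots is

$$\mathcal L_n=\ln\sum_{y^n}\max_{x^n\in\{0,1\}^n}P(y^n\mid x^n),\tag{3}$$

and its *leakage rate* is $\limsup_n\mathcal L_n/n$.

The known comparison with mutual information [3] remains valid for sources that react.

**Lemma 1** (Leakage and mutual information). *If $\Omega$ is any part of the source's randomness, then $I(\Omega;Y^n)\le\mathcal L_n$.*

*Proof.* For fixed $y^n$ and $\omega$, the weights $\prod_tP(x_t\mid x^{t-1},y^{t-1},\omega)$ sum to one over $x^n$. Hence $P(y^n\mid\omega)\le m(y^n):=\max_{x^n}P(y^n\mid x^n)$. By Jensen's inequality, $I(\Omega;Y^n)\le E\ln[m(Y^n)/P(Y^n)]\le\ln\sum_{y^n}m(y^n)$. ∎

The bound $P(y^n\mid\omega)\le m(y^n)$ also shows that $\mathcal L_n$ bounds the MaxL of any secret that drives the source. For an open-loop source, the lemma remains true when the maximum in (3) is restricted to the support of $X^n$.

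### C. Age of Information

Let $Z_t$ be the number of slots since the last arrival and $W_t$ the number since the last transmission. Each is zero in a slot where its event occurs. Let $M_t$ be $t$ minus the arrival slot of the freshest update transmitted by slot $t$. Then $M_t\ge\max(Z_t,W_t)$. With the timing convention of [1], the age at the monitor in slot $t+1$ is $M_t+2$.

**Definition 2.** The *source age* and the *AoI* are

$$a=\limsup_{n}\frac1n\sum_{t\le n}E Z_t,\qquad \Delta=2+\limsup_{n}\frac1n\sum_{t\le n}E M_t .\tag{4}$$

Thus $\Delta\ge a+2$, with equality for the zero-delay server. A Bernoulli source of rate $\lambda$ has $a=1/\lambda-1$.

We will use one elementary bound several times. An interval of $L$ slots with fewer than $j$ transmissions splits into at most $j$ runs. On a run of length $r$, the values of $W_t$ are at least $0,1,\dots,r-1$. By Cauchy–Schwarz, the sum over the interval satisfies

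$$\sum_t\left(W_t+\tfrac12\right)\ge \frac{L^2}{2j}.\tag{5}$$

The same holds for $Z_t$ on an interval with fewer than $j$ arrivals.

### D. Trade-offs

For $a,\Lambda>0$, define

$$\Delta^*(a,\Lambda)=\inf_{\text{policies of leakage rate}\le\Lambda}\ \ \sup_{\text{sources of age}\le a}\ \Delta .$$

The policy may depend on both $a$ and $\Lambda$. The age of a source that reacts is evaluated against the policy in question.

## III. Self-Tuning Rayleigh Dumping

A dumping server in [1] skips a dump when its buffer is empty. The Self-tuning Rayleigh Dumping (SRD) server instead draws its next dump time *conditioned on having an update to send*. It keeps a private account of the likelihood spent on this conditioning, and it stretches its timer when the account grows.

### A. The Timer

Fix $\epsilon\in(0,1/4]$. Let $V\ge1$ have survival function

$$S(v)=P(V>v)=\begin{cases}1,&0\le v<1,\\ e^{-\kappa^2v^2/2}+\epsilon v^{-4},&v\ge1,\end{cases}\tag{6}$$

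and put $H=-\ln S$. This is a valid law because $e^{-\kappa^2/2}<3/4$. For $\epsilon=0$, $V$ would be the larger of 1 and a Rayleigh variable. The polynomial term limits the cost of very long silences.

For $\tau\ge1$ and an integer $g\ge1$, let $\mathcal D(\tau,g)$ be the law of $\lceil\tau V\rceil$ conditioned on $\lceil\tau V\rceil\ge g$. The conditioning event has probability $e^{-H((g-1)/\tau)}$.

**Lemma 2** (Timer properties). *The function $H$ is nondecreasing, vanishes on $[0,1)$, and satisfies $H(v)\le\min\{\kappa^2v^2/2,\ \ln(1/\epsilon)+4\ln v\}$ for $v\ge1$. If $D\sim\mathcal D(\tau,g)$, then $D\ge\max(\tau,g)$ and:*

*(a) $\tfrac12E D^2\le\big((1+\epsilon)\tau+1\big)E D+\tfrac52(g-1)^2$;*

*(b) $ED^3\le C\tau^3$ if $g-1<\tau$, and $ED^2\le20(g-1)^2$ otherwise.*

The proof is in Appendix A. Part (a) is where (1) is used.

### B. The Policy

Given $\Lambda>0$, set

$$\Lambda'=(1-\epsilon)\Lambda,\qquad h=\sup_{v>0}\frac{H(v)}v,\qquad J=\max(h,\Lambda'),\qquad \sigma_{\max}=\lceil(h/\Lambda')^2\rceil+5 .$$

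Choose an integer $N\ge(\ln\sigma_{\max})/(\epsilon\Lambda)$ and then

$$R=\max\Big\{JN,\ \ \sup_{d\ge0}\big(H(d)-\Lambda'd\big),\ \ \frac{J^2}{\epsilon^2\Lambda'}\Big\}.\tag{7}$$

These constants are finite by Lemma 2. The intervals $[jN,(j+1)N)$ are called *frames*.

The policy $\mathrm{SRD}(\Lambda,\epsilon)$ runs in cycles with boundaries $0=T_0<T_1<\cdots$. It keeps a *debt* $q_k$, with $q_0=0$. Cycle $k$ proceeds as follows.

1. If $T_{k-1}$ is the first boundary in its frame, set $\sigma_k=1+\lfloor q_{k-1}/R\rfloor$. Otherwise set $\sigma_k=\sigma_{k-1}$. Put $\tau_k=\sqrt{\sigma_k}$.
2. Wait for the first arrival after $T_{k-1}$, say in slot $T_{k-1}+G_k$. Then draw $D_k\sim\mathcal D(\tau_k,G_k)$.
3. Transmit the freshest update in slot $T_k=T_{k-1}+D_k$.
4. Set $c_k=H((G_k-1)/\tau_k)$, $\ \xi_k=c_k-\Lambda'D_k$ and $q_k=(q_{k-1}+\xi_k)^+$.

**Lemma 3** (Debt control). *On every sample path, $|\sigma_k-q_{k-1}/R|\le2$ and $\sigma_k\le\sigma_{\max}$. Moreover, for every number $m$ of completed cycles,*

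$$\sum_{k\le m}c_k\le\Lambda'T_m+R\sigma_{\max},\tag{8}$$

$$\sum_{k\le m}\sigma_kD_k\le\frac{\kappa^2}{\Lambda'}\sum_{k\le m}\frac{(G_k-1)^2}2+4T_m+\epsilon^2\sum_{k\le m}\frac{D_k^2}2+\frac{2R\sigma_{\max}}{\Lambda'} .\tag{9}$$

The proof is in Appendix B. Inequality (8) will bound the leakage. Inequality (9) says that the timer stretches only as much as the silences of the source require.

### C. SRD Leakage

**Theorem 1** (SRD leakage). *The policy $\mathrm{SRD}(\Lambda,\epsilon)$ has $\mathcal L_n\le\Lambda n+4\ln n+O(1)$, where the last term depends only on $\Lambda$ and $\epsilon$.*

*Proof.* Let $\mathbf T=(T_1,\dots,T_m)$ list the boundaries up to slot $n$. Let $\mathbf s$ list, for each frame that meets $[0,n]$, the value of $\sigma$ used by the cycles that start in it by slot $n$. Use the value 1 if there is no such cycle. There are at most $\sigma_{\max}^{n/N+1}$ lists.

For a fixed list $\mathbf s$, let $Q_{\mathbf s}$ be the law of $\mathbf T$ when every cycle that starts in frame $j$ has the *unconditioned* length $\lceil\sqrt{s_j}\,V\rceil$. This law does not depend on the input.

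Fix $x^n$ and a pair $(\mathbf s,\mathbf T)$ of positive probability. The probability of the length of a completed cycle $k$ is $e^{c_k}$ times its probability under $Q_{\mathbf s}$. The unfinished cycle contributes a factor of at most 1, while under $Q_{\mathbf s}$ it contributes at least $S(n)$. By (8),

$$P(\mathbf s,\mathbf T\mid x^n)\le e^{\Lambda'n+R\sigma_{\max}+H(n)}\,Q_{\mathbf s}(\mathbf T).$$

The output is a function of $(\mathbf s,\mathbf T)$, so

$$e^{\mathcal L_n}\le\sum_{\mathbf s,\mathbf T}\max_{x^n}P(\mathbf s,\mathbf T\mid x^n)\le\sigma_{\max}^{n/N+1}\,e^{\Lambda'n+R\sigma_{\max}+H(n)} .$$

The choice of $N$ and the bound on $H$ in Lemma 2 finish the proof. ∎

### D. SRD Age

**Theorem 2** (SRD age). *For every source, open-loop or not, whose age is at most $a$, the policy $\mathrm{SRD}(\Lambda,\epsilon)$ has*

$$\Delta\le(1+3\epsilon)\,\kappa\sqrt{a/\Lambda}+13(1+a).$$

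*Proof.* Fix $a'>a$, and take $n$ so large that $\sum_{t\le n}EZ_t\le a'n$. Modify the source so that it sends in every slot after $n$. This changes nothing up to slot $n$.

Let $m$ be the first index with $T_m>n$, and let $\nu=ET_m$. For a quantity $F_k$ attached to cycle $k$, write $\langle F\rangle=\nu^{-1}E\sum_{k\le m}F_k$. Thus $\langle D\rangle=1$. Define

$$a_1=\big\langle\tfrac12(G_k-1)^2\big\rangle,\qquad a_2=\big\langle\tfrac12Z_{T_{k-1}}^2\big\rangle,\qquad b=\big\langle\tfrac12D_k^2\big\rangle,\qquad\bar\tau=\langle\tau_kD_k\rangle .$$

During the inter-arrival gap that ends in slot $T_{k-1}+G_k$, the process $Z_t$ takes the values $0,1,\dots,Z_{T_{k-1}}+G_k-1$. Different cycles give different gaps, so

$$a_1+a_2\le a'.\tag{10}$$

The event $\{k\le m\}$ is decided before $D_k$ is drawn, so Lemma 2 applies term by term. Part (b) gives $E\sum_{k\le m}D_k^2=O(n)$. Hence $n\le\nu\le n+ED_m=n+O(\sqrt n)$. Part (a) gives

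$$b\le(1+\epsilon)\bar\tau+1+5a_1 .\tag{11}$$

By Cauchy–Schwarz and (9),

$$\bar\tau^2\le\langle\sigma_kD_k\rangle\le\kappa^2a_1/\Lambda'+4+\epsilon^2b+o(1).$$

Since $\sqrt b\le(1+b)/2$, for large $n$ we have $\bar\tau\le\kappa\sqrt{a_1/\Lambda'}+3+\epsilon b/2$. Substituting in (11) and solving for $b$ gives

$$b\le(1+3\epsilon)\,\kappa\sqrt{a_1/\Lambda}+6(1+a_1).\tag{12}$$

Here we used $(1+\epsilon)(1-5\epsilon/8)^{-1}(1-\epsilon)^{-1/2}\le1+3\epsilon$. This holds at $\epsilon=0$ and $\epsilon=1/4$, and in between by convexity.

For $T_{k-1}\le t<T_k$ we have $M_t=Z_{T_{k-1}}+t-T_{k-1}$. Therefore

$$\bar M:=\nu^{-1}E\sum_{t<T_m}M_t\le b+\langle Z_{T_{k-1}}D_k\rangle\le b+2\sqrt{a_2b}.\tag{13}$$

Put $A=(1+3\epsilon)\kappa\sqrt{a'/\Lambda}$. By (10), (12) and $\sqrt{1-x}\le1-x/2$,

$$b\le A-\frac{Aa_2}{2a'}+6(1+a').$$

Consequently

$$2\sqrt{a_2b}\le2\sqrt{a_2A}+5(1+a')\le\frac{Aa_2}{2a'}+2a'+5(1+a').$$

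Adding the last two bounds gives $\bar M+2\le A+13(1+a')$. Let $n\to\infty$ and then $a'\downarrow a$. ∎

## IV. Optimal Causal Policy

We now show that no causal policy has a better worst-case guarantee, even if it is designed for a known value of $a$.

**Theorem 3** (Square-root law). *For servers that store one update and send no dummies, and for all $a,\Lambda>0$,*

$$1+\kappa\sqrt{a/\Lambda}\;\le\;\Delta^*(a,\Lambda)\;\le\;\kappa\sqrt{a/\Lambda}+15(1+a).$$

*The upper bound is attained for all $a$ simultaneously by $\mathrm{SRD}(\Lambda,\min\{1/4,\sqrt\Lambda\})$. The lower bound uses a source that reacts to past transmissions.*

The upper bound follows from Theorems 1 and 2, because $3\kappa\sqrt a\le2(1+a)$.

For the lower bound, fix a policy with leakage rate at most $\Lambda$. We build a source that sends in every slot, except for occasional silences that begin just after a transmission. It matches the scale of each silence to the time that the server is about to wait.

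### A. An Extremal Inequality

For $\rho>2$, let $\kappa_\rho>0$ be the value for which

$$f(v)=2(v-1)e^{-\kappa_\rho^2v^2/2},\qquad1\le v\le\rho,$$

is a probability density. Then $\kappa_\rho\uparrow\kappa$ as $\rho\to\infty$. Let $\Xi$ have density $f$, and put $\mu=E\Xi^2/2$.

**Lemma 4** (A timely timer has a light tail). *Let $D>0$ satisfy $ED^2/2=\tau ED<\infty$. Then*

$$\int_1^\rho f(v)\ln\frac1{P(D>\tau v)}\,dv\ge\kappa_\rho^2\,\mu .$$

*Proof.* Let $s(v)=P(D>\tau v)$. The hypothesis says that $\int_0^\infty(v-1)s(v)\,dv=0$. The part of this integral over $[0,1]$ is at least $-1/2$, so $\int_1^\rho2(v-1)s(v)\,dv\le1$. By Jensen's inequality,

$$E\ln\big[s(\Xi)e^{\kappa_\rho^2\Xi^2/2}\big]\le\ln\int_1^\rho2(v-1)s(v)\,dv\le0 .\qquad∎$$

We also need

$$E[\Xi^2/2-\Xi]>0.\tag{14}$$

In the limit $\rho=\infty$, integration by parts shows that this expectation is $(1-e_0)/\kappa^2$, where

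$$e_0=\int_1^\infty e^{-\kappa^2v^2/2}dv=\kappa^{-2}e^{-\kappa^2/2}-\tfrac12<0.7 .$$

By dominated convergence, (14) holds for all large $\rho$. Fix such a $\rho$.

Let $\varphi(z)=\kappa_\rho^2a/(z+1)^2$ for $z>-1$, and let $\ell$ be its tangent line at $z_0=\kappa_\rho\sqrt{a/\Lambda}-1$. Then $\ell$ is decreasing, $\ell\le\varphi$ and $\ell(z_0)=\Lambda$. Choose $\tau^\circ\ge1$ with $\ell(\tau^\circ-\frac12)\le0$, and an integer $N^\circ\ge\rho\tau^\circ+1$.

### B. The Source

After each transmission the source draws a number $U\in[0,\rho\tau^\circ]$. It stays silent for $\lfloor U\rfloor$ slots and then sends in every slot until the next transmission. Let $D$ be the time to that transmission, truncated at $N^\circ$. The buffer is empty after a transmission, so $D>U$.

Condition on the arrivals and transmissions so far. The policy then determines the law of $D$ for each value of $\lfloor U\rfloor$. We use these laws to choose the law of $U$.

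For $\tau\in[\frac12,\tau^\circ]$, let $U=\tau\Xi$ with probability $p(\tau)$, and let $U=0$ otherwise. Let $m_1(\tau)$ and $m_0$ be the means of $D$ in these two cases, and take

$$p(\tau)=\frac{am_0}{am_0+\big(\mu\tau(\tau+1)-am_1(\tau)\big)^+}.$$

This choice gives

$$p(\tau)\,\mu\,\tau(\tau+1)\le a\,ED,\qquad\text{with equality if }p(\tau)<1.\tag{15}$$

Since $\Xi$ has a density, $F(\tau)=E[D^2/2-\tau D]$ is continuous in $\tau$. Since $D\ge1$, we have $F(\frac12)\ge0$. If $F(\tau^\circ)\ge0$, the source uses $\tau=\tau^\circ$. Otherwise it uses the smallest zero of $F$.

Between two transmissions, the sum of $Z_t$ is at most $U(U+1)/2$. Because $\Xi\ge1$, its conditional mean is at most $p\mu\tau(\tau+1)\le a\,ED$. The truncated lengths of the cycles that start by slot $n$ add up to at most $n+N^\circ$. Hence $\sum_{t\le n}EZ_t\le a(n+N^\circ)$, and the source age is at most $a$.

### C. Information Leaked in One Cycle

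Still conditioning on the past, we claim that

$$I(U;D)\ \ge\ E\sum_{w=0}^{D-1}\ell(w)\ =\ ED\cdot\ell\Big(\frac{ED^2}{2ED}-\frac12\Big).\tag{16}$$

The equality holds because $\ell$ is affine. If $F(\tau^\circ)\ge0$, the right side is at most zero and the claim is immediate.

Otherwise $F(\tau)=0$. In this case $p(\tau)<1$. Indeed, $p(\tau)=1$ would give $D>\tau\Xi\ge\tau$. As $u^2/2-\tau u$ increases for $u\ge\tau$, (14) would then give $F(\tau)>0$.

Given $U=u$, the law of $D$ is supported on $\{D>u\}$. Its divergence from the marginal law of $D$ is therefore at least $-\ln P(D>u)$. Lemma 4 and equality in (15) now give

$$I(U;D)\ge p(\tau)\,\kappa_\rho^2\,\mu=\frac{\kappa_\rho^2\,a\,ED}{\tau(\tau+1)}\ge ED\cdot\varphi(\tau-\tfrac12)\ge ED\cdot\ell(\tau-\tfrac12).$$

Since $\tau=ED^2/(2ED)$, this proves (16).

### D. Completing the Proof of Theorem 3

Let $T_k$ now denote the $k$th transmission slot. Generate the $k$th silence from a uniform variable $\Omega_k$, with the $\Omega_k$ independent. Let $\mathcal H_k$ equal $Y^{T_{k-1}}$ if $T_{k-1}\le n$, and a null symbol otherwise. It is a function of $Y^{n+N^\circ}$. By Lemma 1 and the chain rule,

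$$\mathcal L_{n+N^\circ}\ge\sum_{k\le n+1}I(\Omega_k;Y^{n+N^\circ}\mid\Omega^{k-1})\ge\sum_{k\le n+1}I(\Omega_k;Y^{n+N^\circ}\mid\Omega^{k-1},\mathcal H_k).$$

The variable $\Omega_k$ is independent of $(\Omega^{k-1},\mathcal H_k)$. On the event $T_{k-1}\le n$, this pair determines all arrivals and transmissions up to $T_{k-1}$, and $Y^{n+N^\circ}$ determines the truncated length of cycle $k$. So (16) bounds the contribution of every cycle that starts by slot $n$.

Within a cycle, $W_t$ takes the values $0,1,2,\dots$. The terms lost by truncation have $\ell(W_t)\le0$. The terms that fall after slot $n$ contribute $O(1)$. Hence

$$\mathcal L_{n+N^\circ}\ge\sum_{t\le n}E\,\ell(W_t)-O(1).$$

Divide by $n$. As $\ell$ is affine and decreasing with $\ell(z_0)=\Lambda$, we obtain $\liminf_n n^{-1}\sum_{t\le n}EW_t\ge z_0$. Since $M_t\ge W_t$, this source gives $\Delta\ge1+\kappa_\rho\sqrt{a/\Lambda}$. Letting $\rho\to\infty$ proves the theorem. ∎

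### E. Comparison with Decoupled Policies

Let $T_\Lambda=(\ln2)/\Lambda$ be the number of slots per leaked bit. The efficiency defined in [1] is $(T_\Lambda-1)/(\Delta-a-2)$. For Bernoulli arrivals and integer $T_\Lambda$, D-DAD has $\Delta=a+2+(T_\Lambda-1)/2$. SRD guarantees about $0.944\sqrt{aT_\Lambda}$ for large $T_\Lambda$. Its efficiency therefore tends to infinity on every open-loop source of finite age, which answers the question in [1].

For example, take $a=1$ and one leaked bit per $10^6$ slots. D-DAD has age about $500{,}000$, while Theorem 3 places the minimax age between $944$ and $975$.

## V. Results for Renewal and Markovian Sources

A minimax policy could in principle do poorly on benign sources. We show that SRD does not, within the class of renewal sources.

Let the inter-arrival times be i.i.d. copies of a positive integer $\Gamma$ with $E\Gamma^2<\infty$, and let $\lambda=1/E\Gamma$. The source age satisfies $2a+1=\lambda E\Gamma^2$. Define

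$$\Phi(\tau)=\lambda\,E\ln^+(\Gamma/\tau).$$

**Theorem 4** (Renewal trade-off). *Consider such a source, and servers that store one update and send no dummies.*

*(a) Every policy with finite AoI $\Delta$ has leakage rate at least $\frac12\Phi(96\Delta)$. This remains true if the maximum in (3) is restricted to the support of the source.*

*(b) The policy $\mathrm{SRD}(\Lambda,\epsilon)$ has $\Delta\le C(1+a+\tau)$ for every $\tau\ge1$ such that $\big(12+3\log_2\frac1\epsilon\big)\Phi(\tau)\le\Lambda$.*

*In particular, if any policy achieves AoI $\Delta$ at leakage rate at most $\Lambda$ on this source, then $\mathrm{SRD}(36\Lambda,1/4)$ achieves AoI at most $C\Delta$ without knowing the source.*

Parts (a) and (b) are proved in Appendices C and D. The last statement follows by taking $\tau=96\Delta$.

Since $\Phi(\tau)=\lambda\int_\tau^\infty P(\Gamma>u)\,du/u$, the theorem gives the order of the optimal AoI for a fixed source as $\Lambda\to0$. In each case below, $\mathrm{SRD}(\Lambda,1/4)$ attains that order.

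| Inter-arrival time | Optimal AoI |
|---|---|
| Bounded (run-length-limited renewal sources) | $\Theta(1)$ |
| Geometric tail (Bernoulli, two-state Markov) | $\Theta(\ln(1/\Lambda))$ |
| $P(\Gamma>g)=\Theta(g^{-\alpha})$ with $\alpha>2$ | $\Theta(\Lambda^{-1/\alpha})$ |

The constants in this table depend on the source. If the Markov chain may vary with $\Lambda$ while its age stays fixed, the square root returns.

**Corollary 1** (Markov sources force the square root). *For every $a>0$ and all sufficiently small $\Lambda$, there is an open-loop two-state Markov source of age $a$, with full support, on which every policy of leakage rate at most $\Lambda$ has $\Delta\ge c\sqrt{a/\Lambda}$.*

*Proof.* Let $g$ be the largest integer with $g^2<a/(2e\Lambda)$, and assume $g\ge\max(2,2a)$. With state 1 active, take $P_{01}=1/g$ and $P_{10}=a/(g(g-a))$. This is a renewal source of age $P_{10}/(P_{01}(P_{01}+P_{10}))=a$, and $\lambda P_{10}=a/g^2$. Moreover,

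$$\Phi(g/e)\ge\lambda P(\Gamma\ge g)=\frac a{g^2}\Big(1-\frac1g\Big)^{g-2}\ge\frac a{eg^2}>2\Lambda .$$

As $\Phi$ is nonincreasing, Theorem 4(a) gives $96\Delta>g/e$. ∎

For the dumping policies in [1], burstiness only adds a constant to the age. For optimal policies, the tail of the silences determines the order of the trade-off.

## VI. Larger Buffers and Dummy Updates

Now let the buffer hold $B\ge1$ updates. Let the server also send dummy packets, which the eavesdropper cannot tell from updates. Their expected long-run rate must be at most $\delta$ on every source of age at most $a$. The process $W_t$ now counts from the last transmission of either kind. Write $\Delta^*_{B,\delta}(a,\Lambda)$ for the resulting minimax AoI.

**Theorem 5** (Buffers and dummies). *For $a\ge1$, $B\ge1$ and $\delta,\Lambda\ge0$ not both zero,*

$$\frac1{72}\sqrt{\frac a{\delta+B\Lambda}}\ \le\ \Delta^*_{B,\delta}(a,\Lambda)\ \le\ C\left(\sqrt{\frac a{\delta+B\Lambda}}+Ba\right).$$

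*The lower bound holds even if only open-loop sources are allowed.*

The two bounds agree up to an absolute factor when $\delta+B\Lambda\le1/(aB^2)$. In that regime one nat of leakage is worth about $B$ dummy packets. For the lower bound, the source occasionally slows down for long enough to drain the buffer. For the upper bound, SRD is run on batches of updates. The proofs are in Appendices E and F.

## VII. Conclusion and Future Work

For servers that store one update and send no dummies, the best AoI that can be guaranteed for all sources of age at most $a$ is $\kappa\sqrt{a/\Lambda}+O(1+a)$. A policy that attains it waits for a threshold, randomizes with a Rayleigh tail, and sets its scale from its own record of leakage.

Several questions remain. We proved that $\kappa$ is sharp when sources may react to deliveries. For open-loop sources we determined the order, and the constant may be smaller. The sharp constants for $B>1$ or $\delta>0$ are also open, as is whether the term $Ba$ in Theorem 5 can be replaced by $a$. Finally, our results concern long-run rates. We did not optimize the additive constant in Theorem 1, which is large when $\Lambda$ is small.

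## VIII. Appendix

### A. Proof of Lemma 2

The statements about $H$ and the bound $D\ge\max(\tau,g)$ follow from (6). Write $D=\tau V+r$ with $0\le r<1$, where $V$ is conditioned on $V>u:=(g-1)/\tau$. Expanding the square gives

$$\tfrac12D^2-(\tau+1)D\le\tau^2\big(\tfrac12V^2-V\big).$$

If $u<1$, the conditioning is vacuous. By (1),

$$E\big[\tfrac12V^2-V\big]=\int_0^\infty(v-1)S(v)\,dv=-\frac12+\frac12+\frac\epsilon6 .$$

Since $\tau\le ED$, part (a) follows. Also $D\le2\tau V$ and $EV^3\le C$, which gives (b).

If $u\ge1$, then

$$\int_u^\infty vS(v)\,dv=\kappa^{-2}e^{-\kappa^2u^2/2}+\tfrac\epsilon2u^{-2}\le2u^2S(u).$$

Hence $E[V^2\mid V>u]\le5u^2$, which gives both (a) and (b). ∎

### B. Proof of Lemma 3

Since $G_k\le D_k$ and $\tau_k\ge1$, we have $c_k\le hD_k/\tau_k$ and $c_k\le H(D_k)$. Hence $|\xi_k|\le JD_k$, and $\xi_k\le R$ by (7).

Two boundaries in one frame are less than $N$ slots apart, so their debts differ by at most $JN\le R$. This gives $|\sigma_k-q_{k-1}/R|\le2$.

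The debt can increase only when $\sigma_k<(h/\Lambda')^2$. By induction, $q_k\le R((h/\Lambda')^2+3)$ for all $k$, and so $\sigma_k\le\sigma_{\max}$. Inequality (8) follows from $\sum_{k\le m}\xi_k\le q_m\le R\sigma_{\max}$.

Summing $q_k^2\le(q_{k-1}+\xi_k)^2$ gives $-\sum q_{k-1}\xi_k\le\frac12\sum\xi_k^2$. By (8), $\sum|\xi_k|\le2\Lambda'T_m+R\sigma_{\max}$. Using (7) again,

$$\Lambda'\sum\sigma_kD_k-\sum\sigma_kc_k=-\sum\sigma_k\xi_k\le2\sum|\xi_k|+\frac1{2R}\sum\xi_k^2\le4\Lambda'T_m+2R\sigma_{\max}+\epsilon^2\Lambda'\sum\frac{D_k^2}2 .$$

Finally, $\sigma_kc_k\le\kappa^2(G_k-1)^2/2$ by Lemma 2. This proves (9). ∎

### C. Proof of Theorem 4(a)

Let $t_i=\Gamma_1+\dots+\Gamma_i$ be the arrival slots, with $t_0=0$. Let $O_i$ be the time from $t_{i-1}$ to the second transmission at or after $t_{i-1}$. Set $O_i=\infty$ if that transmission has not occurred by slot $n$.

The buffer holds one update, so $O_i\ge\Gamma_i$. Also, $O_i$ is a function of $(Y^n,\Gamma^{i-1})$. Put $m=\lfloor\lambda n\rfloor$ and $s_n(g)=m^{-1}\sum_{i\le m}P(O_i\ge g)$. Lemma 1, independence of the gaps, the support bound of Section IV-C and convexity give

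$$\mathcal L_n\ge I(\Gamma^m;Y^n)\ge\sum_{i\le m}I(\Gamma_i;O_i)\ge m\sum_gP(\Gamma=g)\ln\frac1{s_n(g)} .\tag{17}$$

Fix $g>96\Delta$, and divide time into windows of $L=\lfloor g/2\rfloor\ge g/3$ slots. Call a window *quiet* if it has at most one transmission. By (5), the expected number of quiet windows up to slot $n$ is at most $(4\Delta+o(1))n/L^2$.

Lorden's inequality [12] states that $u:=E\,\#\{i\ge0:t_i\le L\}$ is at most $\lambda L+\lambda^2E\Gamma^2$. Since $\lambda E\Gamma^2=2a+1\le2\Delta\le L$, we have $u\le2\lambda L$. Counting pairs of arrivals and using the renewal property, the number of arrivals in any window has second moment at most $2u^2\le8\lambda^2L^2$.

If $t_{i-1}\le n-g$ and $O_i\ge g$, then the window after the one containing $t_{i-1}$ is quiet. By Cauchy–Schwarz, the expected number of such $i$ is at most

$$(1+o(1))\Big(\frac{4\Delta n}{L^2}\cdot\frac nL\cdot8\lambda^2L^2\Big)^{1/2}\le(1+o(1))\,\lambda n\sqrt{96\Delta/g}.$$

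By the law of large numbers, the expected number of $i\le m$ with $t_{i-1}>n-g$ is $o(n)$. Hence $\limsup_ns_n(g)\le\sqrt{96\Delta/g}$. Fatou's lemma applied to (17) completes the proof. The leakage entered only through Lemma 1, so the argument also covers restricted support. ∎

### D. Proof of Theorem 4(b)

Put $\tau_0=2\tau$. Lemma 2 gives $H(\Gamma/\tau_0)\le(4+\log_2\frac1\epsilon)\ln^+(\Gamma/\tau)$. Hence $\lambda EH(\Gamma/\tau_0)\le\Lambda/3\le\Lambda'/2$.

Define $\zeta_i=H(\Gamma_i/\tau_0)-\Lambda'\Gamma_i$, and let $\theta_0=0$ and $\theta_i=(\theta_{i-1}+\zeta_i)^+$. The $\zeta_i$ are i.i.d., with $|\zeta_i|\le J\Gamma_i$ and $E\zeta_i\le-\Lambda'E\Gamma/2$. Each $\theta_i$ is stochastically dominated by the stationary solution $\theta$ of this recursion. Kingman's bound [13] and (7) give

$$E\theta\le\frac{E\zeta_1^2}{2|E\zeta_1|}\le\frac{J^2(2a+1)}{\Lambda'}\le R(2a+1).$$

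We claim that if $t_i$ is the last arrival up to $T_k$, then

$$q_k\le R(\tau_0^2+3)+\theta_i.\tag{18}$$

Let $j\le k$ be the last index with $q_j\le R(\tau_0^2+2)$. If $j=k$, the claim is clear. Otherwise $q_k=q_j+\xi_{j+1}+\dots+\xi_k$. Let $t_{i_0}$ be the first arrival of cycle $j+1$. By (7), $c_{j+1}-\Lambda'G_{j+1}\le R$.

By Lemma 3, cycles $j+2,\dots,k$ have scale at least $\tau_0$. The cost of each is therefore at most $H(\Gamma_r/\tau_0)$, where $\Gamma_r$ is the gap ended by its first arrival. These gaps are distinct and have $i_0<r\le i$. Hence $q_k\le q_j+R+\sum_{i_0<r\le i}\zeta_r$. The last sum is at most $\theta_i$, which proves (18).

For $T_k\le t<T_{k+1}$, let $i(t)$ index the last arrival up to $t$. Since $M_t=t-t_i$, we have $\theta_i\le\theta_{i(t)}+\Lambda'M_t$. As $\Lambda'\le R$, (18) and Lemma 3 give

$$\sigma_{k+1}\le\tau_0^2+5+\theta_{i(t)}/R+M_t .$$

The $\theta_i$ are uniformly integrable, so the law of large numbers gives

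$$\sum_{t\le n}E\theta_{i(t)}\le E\Gamma\sum_{i\le n}E\big[\theta_i\mathbf 1\{t_i\le n\}\big]\le nE\theta+o(n).$$

Now use the notation of the proof of Theorem 2. Slots after $n$ contribute $o(1)$ to $\langle\sigma_kD_k\rangle$, so

$$\bar\tau^2\le\tau_0^2+6+2a+\bar M+o(1).$$

By (10), (11) and (13), $\bar M\le2b+a_2\le\frac52\bar\tau+2+10a'$. Solving these two inequalities gives $\bar M\le C(1+a'+\tau)$. Let $n\to\infty$ and $a'\downarrow a$. ∎

### E. Proof of the Lower Bound in Theorem 5

Put $d=\sqrt{a/(\delta+B\Lambda)}$, and let $g$ be the largest integer smaller than $d/2$. If $g<2a$, then $d\le4a+2$, and a Bernoulli source of age $a$ gives $\Delta\ge a+2\ge d/4$. So assume $g\ge2a\ge2$, which implies $g\ge d/3$.

Divide time into blocks of $Bg$ slots. Each block is independently *thin* with probability $p=2a/g$. A thin block has arrivals only in its slots $g,2g,\dots,Bg$. Every other block has an arrival in each slot. This open-loop source has age $p(g-1)/2\le a$.

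Call a block *quiet* if it has fewer than $3B$ transmissions. Over the first $m$ blocks, let $r$ be the average probability of being quiet. Let $r_1$ be the average conditional probability of being quiet, given that the block is thin. Suppose that $\Delta\le g/24$. Then (5) gives $r\le1/4$ for all large $m$. At least one of the following cases occurs for infinitely many $m$.

- *Case $r_1\le1/2$.* A thin block contains at most $2B$ real transmissions. If it is not quiet, it contains at least $B$ dummies. Hence $\delta\ge p/(2g)=a/g^2$.
- *Case $r_1\ge1/2$.* The block types are independent. By Lemma 1, $\mathcal L_{mBg}$ is at least the sum, over blocks, of the mutual information between being thin and being quiet. By Pinsker's inequality and convexity, this sum is at least $2mp(r_1-r)^2\ge mp/8$. Hence $B\Lambda\ge a/(4g^2)$.

Either case contradicts $g<d/2$. Therefore $\Delta>g/24\ge d/72$. ∎

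### F. Proof of the Upper Bound in Theorem 5

In both policies below, the monitor has the latest arrival after every transmission. For such a policy, $M_t\ge2j$ implies $W_t\ge j$ or $Z_{t-j}\ge j$. Summing over $j\ge1$ and $t$ gives

$$\sum_{t=1}^nM_t\le n+2\sum_{t=1}^nW_t+2\sum_{t=1}^nZ_t .\tag{19}$$

**The case $\delta\ge B\Lambda$.** Transmit every $\tau=\lceil\sqrt{2a/\delta}\rceil$ slots. Send the freshest update if one has arrived since the last transmission, and a dummy otherwise. The leakage is zero. The $\tau$ slots that end with a dummy add at least $\tau^2/2$ to $\sum_tZ_t$, so the dummy rate is at most $2a/\tau^2\le\delta$. By (19), $\Delta\le3+\tau+2a$.

**The case $\delta<B\Lambda$.** We use no dummies. Let $K=\lceil B/2\rceil$, and run $\mathrm{SRD}(\Lambda,1/4)$ with two changes.

1. Slot $T_{k-1}+G_k$ is now that of the $K$th arrival after $T_{k-1}$.
2. In every cycle except the first, the server also transmits at each of the offsets $\lceil\tau_ki/(K-i)\rceil$, $1\le i<K$, that is smaller than $D_k$. Coinciding offsets count once.

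The server always sends its freshest stored update, and on overflow it discards the stalest. The policy is causal because $D_k\ge G_k$.

To check feasibility, suppose that a cycle starts with at least $K-1$ stored updates. These cover its intermediate transmissions. Just before the closing transmission, at least $K$ updates are stored. If there was no overflow, this is because $K$ updates have arrived. If there was, it is because $B-(K-1)\ge K$. So the next cycle again starts with at least $K-1$. The first cycle has no intermediate transmissions and starts the induction.

Lemma 3 used only that $G_k\le D_k$, and the output is still a function of $(\mathbf s,\mathbf T)$. Hence Theorem 1 holds unchanged. Apply (5) to the $G_k-1$ slots before the $K$th arrival. In the notation of the proof of Theorem 2, this gives $a_1\le K(a'+\frac12)$. The derivations of $\nu=n+O(\sqrt n)$ and of (12) are unchanged.

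Consider offset $u$ in a cycle $k\ge2$. The map $\psi(x)=\tau_kx/(1-x)$ is convex and increasing, and $u=\psi(x)$ for $x=u/(\tau_k+u)$. There was a transmission at offset $\lceil\psi(\lfloor Kx\rfloor/K)\rceil\le u$. Therefore

$$W_{T_{k-1}+u}\le\frac{\psi'(x)}K=\frac{(\tau_k+u)^2}{K\tau_k}.$$

Since $\tau_k\le D_k$, the sum of $W_t$ over the cycle is at most $\min\{4D_k^3/(K\tau_k),\ D_k^2/2\}$. By Lemma 2(b), its conditional mean is at most $C\tau_k^2/K\le C\,ED_k^2/K$ if $G_k-1<\tau_k$, and at most $10(G_k-1)^2$ otherwise. The first cycle has $\tau_1=1$ and contributes at most $C+10(G_1-1)^2$ in conditional mean.

By (12), the average of $EW_t$ is thus at most

$$\frac{Cb}K+20a_1+o(1)\le C\Big(\sqrt{\frac{a'}{K\Lambda}}+Ka'\Big).$$

Inequality (19) completes the proof. ∎
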